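\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\mF}{\mathcal{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sym}{\mathtt{S}}
\newcommand{\afib}{\operatorname{afiber}_r}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Linear Recurrences and Symmetric Tensor Decompositions]
{Linear Recurrences and Symmetric Tensor Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns Nie's correspondence between generating matrices and
decompositions of complex symmetric tensors. A generating matrix whose
polynomials have $r$ distinct common zeros yields a decomposition of length
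$r$. Conversely, such a decomposition comes from exactly one generating
matrix, provided that the first $r$ monomials are linearly independent on its
points. We give a short proof, valid for every tensor and every $r$. It uses
only Lagrange interpolation and the fact that a recurrence with zero initial
values has only the zero solution. We also reprove Nie's companion theorem on
general tensors of border rank at most $r$. Its dimension formula requires
that $r$ not exceed the dimension of the tensor space, and we give the value
in the remaining range.
\end{abstract}

\maketitle

\section{Introduction}

Fix positive integers $m,n,r$. The space $\Sym^m(\C^{n+1})$ of symmetric
tensors consists of the arrays $\mF=(\mF_{i_1\ldots i_m})$, with
$0\le i_j\le n$, that are unchanged when the indices are permuted. Put
$x_0=1$ and $x=(x_1,\ldots,x_n)$. An entry of $\mF$ depends only on the
monomial $x_{i_1}\cdots x_{i_m}=x^\alpha$, so we write
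\[
\mF=(\mF_\alpha)_{\alpha\in\N^n_m},\qquad
\N^n_m:=\{\alpha\in\N^n:\ |\alpha|=\alpha_1+\cdots+\alpha_n\le m\}.
\]
With this labeling, the tensor $(1,v)^{\otimes m}$, for $v\in\C^n$, has the
entries $v^\alpha$. We are interested in decompositions
\begin{equation}\label{dcmp}
\mF=\lambda_1(1,v_1)^{\otimes m}+\cdots+\lambda_r(1,v_r)^{\otimes m},
\end{equation}
with points $v_i\in\C^n$ and weights $\lambda_i\in\C$. Zero weights are
allowed.

\subsection{Generating polynomials}

List the exponents in $\N^n$ in the graded lexicographic order, which
corresponds to $1,x_1,\ldots,x_n,x_1^2,x_1x_2,\ldots$. Let $\B_0$ consist of
the first $r$ exponents. With $e_1,\ldots,e_n$ the unit vectors, its border is
\[
\B_1:=\{\beta+e_j:\ \beta\in\B_0,\ 1\le j\le n\}\setminus\B_0 .
\]
A matrix $G\in\C^{\B_0\times\B_1}$ defines a tuple $\varphi[G]$ of polynomials
\[
\varphi[G,\alpha]:=\sum_{\beta\in\B_0}G(\beta,\alpha)x^\beta-x^\alpha
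\qquad(\alpha\in\B_1).
\]
It also defines a linear recurrence for arrays $y=(y_\delta)$:
\begin{equation}\label{rec}
y_{\alpha+\gamma}=\sum_{\beta\in\B_0}G(\beta,\alpha)\,y_{\beta+\gamma}
\qquad(\alpha\in\B_1,\ \gamma\in\N^n).
\end{equation}

\begin{defi}[{\cite[Definition~3.1]{Nie}}]
The matrix $G$ is a \emph{generating matrix} for $\mF$ if $y=\mF$ satisfies
\eqref{rec} whenever $|\alpha+\gamma|\le m$. The $\varphi[G,\alpha]$ are then
called \emph{generating polynomials}. We write $\mathscr G(\mF)$ for the set
of these matrices.
\end{defi}

The main theorem of \cite{Nie} says that $r$ distinct zeros of $\varphi[G]$,
with $G\in\mathscr G(\mF)$, are the points of a decomposition \eqref{dcmp}.
It also gives a converse under a nonsingularity condition. The following
familiar case is the model for our proof.

\begin{exm}
Let $n=1$ and $r=2$, and let the entries of $\mF$ be the Fibonacci numbers
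$0,1,1,2,3,\ldots$. Then $1+x-x^2$ is a generating polynomial, and
\eqref{dcmp} is Binet's formula. To prove that formula, one chooses two
weights to fit the first two entries, and the recurrence forces all other
entries to agree.
\end{exm}

\subsection{Existing work}

Nie \cite[Theorem~3.2]{Nie} obtains the decomposition by homogenizing the
$\varphi[G,\alpha]$, proving that the resulting forms are apolar to $\mF$
\cite[Proposition~2.2]{Nie}, and invoking the apolarity lemma
\cite[Lemma~1.15]{IK}. That lemma requires \emph{every} form vanishing at the
points to be apolar to $\mF$. One must therefore also check that the
homogenized polynomials generate the ideal of the points. This step is left
implicit there, and can be supplied by the results on Gr\"obner bases and
radical ideals in \cite[\S2.5]{Nie}.

The theorem is quoted in \cite[Theorem~2.2]{NieLR}. Nie, Ye and Zhi
\cite{NYZ} extend the method to decompositions on varieties, using border
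bases. A related criterion of Brachat, Comon, Mourrain and Tsigaridas
\cite{BCMT} rests on extensions of Hankel operators. Shi, Lindberg and Kileel
\cite[Theorem~3.7]{SLK} sketch another proof of that criterion, through
commuting multiplication matrices and their eigenvectors.

The ingredients used below are classical. In one variable the argument goes
back to Prony and Sylvester. The principle that a multidimensional recurrent
array is determined by its initial values appears in Sakata \cite{Sak} and
Oberst \cite{Obe}. Nie records it for tensors after
\cite[Proposition~3.5]{Nie}, but his proof of the main theorem does not use it.

\subsection{Contributions}

We show that this principle (Lemma~\ref{lm:init}) is enough, if it is used
twice. Applied to infinite arrays, it shows that the Vandermonde matrix of $r$
distinct zeros on $\B_0$ is nonsingular, so the weights can be fitted on
$\B_0$. Applied to tensors of order $m$, it shows that the fit is exact
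everywhere. This proves Nie's theorem with no added hypothesis
(Theorem~\ref{thm:main}). The proof needs no homogenization, apolarity,
ideals, Gr\"obner bases or multiplication matrices. The converse half is
immediate, and we prove it as Nie does.

Theorem~\ref{thm:gen} is Nie's companion result \cite[Theorem~3.4]{Nie} for
general tensors of border rank at most $r$. We keep his idea of counting fiber
dimensions, but use a single map for all cases. His dimension formula tacitly
assumes $r\le\binom{n+m}{m}$, and we determine the dimension for all $r$.

Section~\ref{ssc:cons} is a complement and is not needed for either theorem.
It derives the commutation criterion from the same lemma. It also shows that
the correspondence cannot be extended to all matrices having $r$ zeros counted
with multiplicity.

\section{Preliminaries}

\noindent{\bf Notation.}
Put $\N^n_\infty:=\N^n$. For $v\in\C^n$, let $[v]:=(v^\delta)_{\delta\in\N^n}$
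be the array of all its powers, and let $[v]_{\B}$ be the restriction of $[v]$
to a set $\B$ of exponents. Define
\[
D:=\big\{(v_1,\ldots,v_r)\in(\C^n)^r:\
\det\big([v_1]_{\B_0}\ \cdots\ [v_r]_{\B_0}\big)\ne0\big\}.
\]
We write $\prec$ for the graded lexicographic order. It refines the order by
degree, and $\beta\prec\alpha$ implies $\beta+\gamma\prec\alpha+\gamma$.

\subsection{Solutions of the recurrence}

Fix $G$ and let $k\in\N\cup\{\infty\}$. A \emph{solution of order $k$} is an
array $y=(y_\delta)_{\delta\in\N^n_k}$ that satisfies \eqref{rec} whenever
$|\alpha+\gamma|\le k$. This makes sense because $|\beta|\le|\alpha|$ for
$\beta\in\B_0$ and $\alpha\in\B_1$. The solutions of order $k$ form a vector
space, and $G\in\mathscr G(\mF)$ means that $\mF$ is a solution of order $m$.

For $y=[v]$, the two sides of \eqref{rec} differ by
$v^\gamma\varphi[G,\alpha](v)$. Hence $[v]$ is a solution of order $\infty$
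exactly when $\varphi[G](v)=0$. In that case its truncation
$(1,v)^{\otimes m}$ is a solution of order $m$.

\subsection{The set of decompositions}\label{ssc:fib}

Let $\afib(\mF)$ be the set of tuples $(v_1,\ldots,v_r)$ for which
\eqref{dcmp} holds with some weights. In \cite{Nie} the tuples are taken up to
permutation, which affects neither dimensions nor membership in $D$. Let
$\sigma_r\subseteq\mathbb P\Sym^m(\C^{n+1})$ be the Zariski closure of the set
of sums $u_1^{\otimes m}+\cdots+u_r^{\otimes m}$ with $u_i\in\C^{n+1}$. Its
points are the tensors of border rank at most $r$. The word \emph{general}
refers to a nonempty Zariski open subset, and $\dim\emptyset=-1$.

For Theorem~\ref{thm:gen} only, we need the theorem on the dimension of fibers
\cite[Chap.~I, \S5, Theorem~6 and \S6, Theorem~7]{Sha}. It states that a
dominant morphism $f:X\to Y$ of irreducible varieties has a nonempty general
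fiber, of dimension $\dim X-\dim Y$. It follows that, for a closed set
$H\subsetneq X$ and a general $z\in Y$,
\begin{equation}\label{fibH}
\dim\big(f^{-1}(z)\cap H\big)<\dim X-\dim Y .
\end{equation}
Indeed, a component of $H$ that does not dominate $Y$ misses the general
fiber, and the theorem applies to each of the other components.

\section{Properties of generating matrices}

\subsection{From zeros to decompositions and back}

\begin{lemma}\label{lm:init}
A solution of order $k\le\infty$ that vanishes on $\B_0\cap\N^n_k$ is zero.
\end{lemma}

\begin{proof}
Otherwise, let $\delta$ be the first exponent with $y_\delta\ne0$, so that
$\delta\notin\B_0$. Walk from $0\in\B_0$ to $\delta$, raising one coordinate by
$1$ at each step, and let $\alpha$ be the first point outside $\B_0$. Then
$\alpha\in\B_1$ and $\delta=\alpha+\gamma$ with $\gamma\in\N^n$. Every
$\beta\in\B_0$ satisfies $\beta\prec\alpha$, hence $\beta+\gamma\prec\delta$.
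So \eqref{rec} gives $y_\delta=0$, a contradiction.
\end{proof}

\begin{theorem}[{Nie \cite[Theorem~3.2]{Nie}}]\label{thm:main}
Let $\mF\in\Sym^m(\C^{n+1})$ be arbitrary.
\begin{itemize}
\item[(i)] If $G\in\mathscr G(\mF)$ and $v_1,\ldots,v_r$ are distinct zeros of
$\varphi[G]$, then $(v_1,\ldots,v_r)\in\afib(\mF)\cap D$.
\item[(ii)] If $(v_1,\ldots,v_r)\in\afib(\mF)\cap D$, then exactly one
$G\in\mathscr G(\mF)$ satisfies $\varphi[G](v_1)=\cdots=\varphi[G](v_r)=0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The arrays $[v_1],\ldots,[v_r]$ are solutions of order $\infty$, and they
are linearly independent. Indeed, $\sum_i c_i[v_i]=0$ means that
$\sum_i c_i\,p(v_i)=0$ for all polynomials $p$, and a product of affine
functions can be chosen to vanish at all the points but a prescribed one. By
Lemma~\ref{lm:init} with $k=\infty$, their restrictions to $\B_0$ are still
independent. Thus $(v_1,\ldots,v_r)\in D$.

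We can therefore choose $\lambda_1,\ldots,\lambda_r$ so that
$\mF-\sum_i\lambda_i(1,v_i)^{\otimes m}$ vanishes on $\B_0\cap\N^n_m$. This
difference is a solution of order $m$. By Lemma~\ref{lm:init} with $k=m$, it
is zero.

(ii) The conditions $\varphi[G](v_i)=0$ form the linear system
\[
\big([v_1]_{\B_0}\ \cdots\ [v_r]_{\B_0}\big)^T\,G
=\big([v_1]_{\B_1}\ \cdots\ [v_r]_{\B_1}\big)^T,
\]
which has exactly one solution $G$ because the tuple lies in $D$. For this
$G$, each $(1,v_i)^{\otimes m}$ is a solution of order $m$, and hence so is
$\mF$.
\end{proof}

\begin{remark}\label{rmk:bij}
The independence argument applies to any number of distinct zeros, so
$\varphi[G]$ never has more than $r$ of them. Call $G$ \emph{nondefective} if
it has exactly $r$. Then taking zeros is a bijection from the nondefective
matrices in $\mathscr G(\mF)$ onto the unordered tuples in $\afib(\mF)\cap D$.
In particular, for distinct points the hypothesis on $D$ in (ii) is necessary.
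\end{remark}

The next theorem shows that, for a general $\mF\in\sigma_r$, the decompositions
missed by this bijection form a set of smaller dimension.

\begin{theorem}[{cf.\ Nie \cite[Theorem~3.4]{Nie}}]\label{thm:gen}
Put $N=\binom{n+m}{m}$ and $d=r(n+1)-1-\dim\sigma_r$, and let
$\mF\in\sigma_r$ be general. Then $\afib(\mF)$ has dimension $d$ if $r\le N$,
and dimension $rn<d$ if $r>N$. Moreover:
\begin{itemize}
\item[(i)] If $d=0$, then $\afib(\mF)\subseteq D$.
\item[(ii)] If $d>0$, then $\afib(\mF)\cap S\subseteq D$ for a general
subspace $S\subseteq(\C^n)^r$, affine or linear, of codimension $d$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $X=(\C^n)^r\times\C^r$, and let $Y$ be the affine cone over $\sigma_r$.
The map
\[
f:X\to Y,\qquad (v_1,\ldots,v_r,\lambda)\mapsto
\sum_i\lambda_i(1,v_i)^{\otimes m},
\]
is dominant, because the multiples of vectors $(1,v)$ are dense in $\C^{n+1}$.
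Also $\dim X-\dim Y=d$. Let $\pi:X\to(\C^n)^r$ be the projection, so that
$\afib(\mF)=\pi(f^{-1}(\mF))$. Distinct monomials are linearly independent
functions, so $D\ne\emptyset$ and $H:=X\setminus\pi^{-1}(D)$ is a proper closed
subset of $X$. By \S\ref{ssc:fib},
\[
\dim\big(f^{-1}(\mF)\setminus H\big)=d,\qquad
\dim\big(\afib(\mF)\setminus D\big)\le\dim\big(f^{-1}(\mF)\cap H\big)<d .
\]

The last inequality gives (i). It also gives (ii), since a general affine
subspace of codimension $d$ misses a set of dimension less than $d$. A general
linear subspace can meet such a set only at the origin, and the origin lies in
$\afib(\mF)$ only when $\mF$ is a multiple of $(1,0)^{\otimes m}$.

If $r\le N$, then $\B_0\subseteq\N^n_m$. For a tuple in $D$, the entries of
$\mF$ on $\B_0$ then determine the weights. So $\pi$ is injective on
$f^{-1}(\mF)\setminus H$, and $\dim\afib(\mF)=d$. If $r>N$, then
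$\N^n_m\subseteq\B_0$, so each tuple in $D$ decomposes every tensor. Hence
$\dim\afib(\mF)=rn$ and $\dim Y=N$, which gives $d=rn+r-N>rn$.
\end{proof}

\subsection{Zeros counted with multiplicity}\label{ssc:cons}

Following \cite{Nie}, call $G$ \emph{consistent} if
$\dim\C[x]/\langle\varphi[G]\rangle=r$, that is, if $\varphi[G]$ has $r$ zeros
counted with multiplicity. Let $b_\beta$ $(\beta\in\B_0)$ be the unit vectors
of $\C^{\B_0}$, and let $b_\alpha$ $(\alpha\in\B_1)$ be the columns of $G$.
The companion matrices $M_1,\ldots,M_n$ are defined by
$M_jb_\beta=b_{\beta+e_j}$ for $\beta\in\B_0$.

The following is \cite[Proposition~2.4]{Nie}. The commutation criterion is due
to Mourrain \cite{Mou}, and the proof below is the standard one, written for
recurrences.

\begin{prop}
A matrix $G$ is consistent if and only if $M_1,\ldots,M_n$ commute. It is
nondefective if and only if they are simultaneously diagonalizable.
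\end{prop}

\begin{proof}
Let $W$ be the space of solutions of order $\infty$. Reading $y$ as the
functional $x^\delta\mapsto y_\delta$ identifies $W$ with the dual of
$\C[x]/\langle\varphi[G]\rangle$. The restriction $\rho:W\to\C^{\B_0}$ is
injective by Lemma~\ref{lm:init}, so $G$ is consistent exactly when $\rho$ is
bijective. The shifts $(S_jy)_\delta=y_{\delta+e_j}$ are commuting operators on
$W$, and $\rho S_j=M_j^T\rho$. Thus the $M_j$ commute if $\rho$ is bijective.

Conversely, suppose that they commute, and put
$M^\delta=M_1^{\delta_1}\cdots M_n^{\delta_n}$. Induction on $|\delta|$ gives
$M^\delta b_0=b_\delta$ for $\delta\in\B_0\cup\B_1$. For each $a\in\C^{\B_0}$,
the array $y_\delta=a^TM^\delta b_0$ therefore satisfies \eqref{rec}, and
$\rho(y)=a$. So $\rho$ is bijective.

It follows that the $M_j$ are simultaneously diagonalizable exactly when the
shifts have $r$ independent common eigenvectors in $W$. These eigenvectors are
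the nonzero multiples of the arrays $[v]$ with $\varphi[G](v)=0$, and such
arrays are independent for distinct $v$.
\end{proof}

In Remark~\ref{rmk:bij}, ``nondefective'' cannot be replaced by
``consistent'', even for general tensors. The example below uses the algebras
from Ranestad and Schreyer \cite[Corollary~2.7]{RS}. It also shows that
\cite[Proposition~3.8]{Nie}, which assigns dimension $d$ to the set of all
consistent generating matrices, does not hold in full generality.

\begin{exm}
Let $m=2$, $n=23$ and $r=24$, so that $d=24^2-\binom{25}{2}=276$. For
$c\in\Sym^3(\C^{11})$, with indices running from $1$ to $11$, let $A_c$ be the
commutative unital algebra with basis $1,p_1,\ldots,p_{11},q_1,\ldots,q_{11},w$
and products
\[
p_ip_j=\sum_k c_{ijk}q_k,\qquad p_iq_i=w .
\]
All other products of basis elements different from $1$ are zero. The algebra
is associative because $c$ is symmetric. Let $L$ be the linear functional equal
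to $1$ on $1$ and $w$, and to $0$ on the other basis elements. The bilinear
form $L(ab)$ is nondegenerate and does not depend on $c$.

After scaling, a general $\mF$ is a nonsingular symmetric matrix
$(\mF_{ij})_{0\le i,j\le 23}$ with $\mF_{00}=1$. By the classification of
complex quadratic forms, there is a basis $a_0=1,a_1,\ldots,a_{23}$,
independent of $c$, with $L(a_ia_j)=\mF_{ij}$. Let $G_c$ be the matrix that
expresses the products $a_ia_j$, for $i,j\ge1$, in this basis. Applying $L$ to
these relations shows that $G_c\in\mathscr G(\mF)$. The map $x_i\mapsto a_i$
induces a surjection $\C[x]/\langle\varphi[G_c]\rangle\to A_c$ from a space of
dimension at most $24$, so $G_c$ is consistent. It is defective because $A_c$
is local.

The map $c\mapsto G_c$ is affine and injective. Hence the consistent generating
matrices of $\mF$ form a set of dimension at least $\binom{13}{3}=286$, whereas
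$\afib(\mF)$ has dimension $276$.
\end{exm}

\end{document}
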